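# Gromov-Monge Maps Beyond the Semi-discrete Regime: The Critical Dimension of a Submanifold for the Quadratic Gromov-Wasserstein Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic Gromov-Wasserstein (GW) problem is known to admit optimal maps in several cases where a density is aligned with a much smaller target, such as a finite set. We determine how small the target must be, as measured by Hausdorff dimension. To every smooth $d$-dimensional submanifold $M$ of a Euclidean space, equipped with the ambient distance, we attach an integer $d_*(M)$ between $\lceil d/2\rceil$ and $d$, given explicitly by its principal curvatures. Suppose that the source is compactly supported and absolutely continuous on $M$, and that the target is a measure on a compact metric space which is singular with respect to $d_*(M)$-dimensional Hausdorff measure. Then every optimal plan is induced by a map. Conversely, every $M$ carries a source with bounded density for which some Euclidean target of Hausdorff dimension exactly $d_*(M)$ admits no optimal map. In particular, for connected $M$ with $d\ge2$, a drop in Hausdorff dimension guarantees an optimal map from every such source if and only if $M$ is a piece of a plane or of a round sphere. We also obtain optimal maps onto rectifiable Euclidean targets of dimension $d/2$, and show that the consistency of empirical semi-discrete maps has the same threshold $d_*(M)$.

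## 1 Introduction

The Gromov-Wasserstein (GW) distance of Mémoli [9] compares two metric measure spaces through the coupling that best preserves pairwise distances. For a compactly supported probability measure $\mu_0$ on $\mathbb R^{d_0}$ and a probability measure $\mu_1$ on a compact metric space $(\mathcal Y,\mathsf d_{\mathcal Y})$, its quadratic version is

$$\mathsf D(\mu_0,\mu_1)^2=\min_{\pi\in\Pi(\mu_0,\mu_1)}\iint\left|\|x-x'\|^2-\mathsf d_{\mathcal Y}(y,y')^2\right|^2d\pi(x,y)\,d\pi(x',y').\tag{1}$$

A map $T$ for which $(\mathrm{Id},T)_\sharp\mu_0$ solves (1) is called a Gromov-Monge map. Finding conditions under which such maps exist, in analogy with Brenier's theorem [3], was posed by Sturm [15, Challenge 3.6] and by Mémoli and Needham [10, Problem 2.17].

Rioux, Goldfeld, and Kato [13] gave such a condition in the semi-discrete regime, where $\mu_0$ has a Lebesgue density and $\mu_1$ is finitely supported in a Euclidean space. Their maps cut the source into cells bounded by spheres and hyperplanes. This suggests two questions. How large can the target become before mass has to be split? And what changes when the source lies on a curved manifold, as it does in shape matching?

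The two questions have a common answer, which depends on the ways in which a sphere or a hyperplane can touch the source. Let $M\subset\mathbb R^{d_0}$ be a smooth $d$-dimensional submanifold. Let $\kappa_1(x,\nu)\le\dots\le\kappa_d(x,\nu)$ be its principal curvatures at $x$ along a normal vector $\nu$. With the convention $\max\emptyset=0$, set

$$d_*(M)=d-\max\left\{k:\ \kappa_k(x,\nu)<\kappa_{d+1-k}(x,\nu)\text{ for some }x,\nu\right\}.\tag{2}$$

Our main result is that $d_*(M)$ is the critical Hausdorff dimension for the class of compactly supported, absolutely continuous sources on $M$. Targets that are singular with respect to $\mathcal H^{d_*(M)}$ force every optimal plan to be a map (Theorem 1). For every $M$, some source in this class and some target of dimension $d_*(M)$ have no optimal map (Theorem 2).

For flat sources $d_*=d$, so the finite target of [13] can be replaced by any compactly supported singular measure on $\mathbb R^d$. For a surface with one non-umbilic point, such as an ellipsoid that is not a sphere, $d_*=1$, and maps can already fail to exist for a one-dimensional target. Such a Euclidean target cannot be carried by rectifiable curves (Theorem 3).

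**Literature review.** Sturm [15, Theorem 9.21] obtained Gromov-Monge maps between rotationally invariant densities. Vayer [16, Proposition 4.2.4] obtained them under assumptions on an optimal plan. For a source with a Lebesgue density, Dumont, Lacombe, and Vialard [5] proved that some optimal plan lies on two graphs, and on one graph under a rank condition. They also gave numerical evidence in dimension one that two graphs may be needed. The semi-discrete theorem of [13], which also appears in [14], rests on the variational formula of [18] and applies in particular when the centered atoms have distinct norms.

The closest result is that of the recent preprint [11]. It shows, under conditions on the marginals, that every optimal plan from $\mathbb R^m$ to $\mathbb R^n$ is a map when $m>n$, and it takes up the existence question left by [5]. That theorem compares the dimensions of the ambient spaces. Theorem 1 depends only on the size of the set carrying $\mu_1$, and it allows curved sources and non-Euclidean targets. We make no priority claim for nonexistence from flat sources. The content of Theorem 2 is that it attains (2) on every manifold, which for most manifolds means nonexistence in unequal dimensions.

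Several ideas in our proofs have precedents. Gangbo and McCann [7] showed that linear transport between curved hypersurfaces can split mass. Murray and Pickarski [12] used localized perturbations to rule out splitting in the GW problem with a free target. Our counterexample prescribes derivatives on a Cantor set of positive measure, in the spirit of Alberti's Lusin-type theorem [1], and its stability is proved with a decomposition modeled on Bony's paraproduct [2]. The proof of Theorem 3 ends with the familiar rectangle argument for the singularity of extreme doubly stochastic measures, a fact due to Lindenstrauss [8].

## 2 Notation and preliminaries

We write $\mathcal P(S)$ for the Borel probability measures on $S$, $\Pi(\mu_0,\mu_1)$ for the set of couplings, and $T_\sharp\mu$ for a pushforward. Hausdorff measure and dimension are denoted by $\mathcal H^k$ and $\dim_H$. The notation $\mu\perp\mathcal H^k$ means that $\mu$ is concentrated on a Borel set of zero $\mathcal H^k$-measure. This holds whenever $\dim_H\operatorname{spt}(\mu)<k$. Open balls are denoted by $\mathbb B(x,r)$, and $\|F\|_{C^2}$ is the largest supremum norm of $F$ and its first two derivatives. Symmetric matrices are identified with quadratic forms, and $a\wedge b=\min(a,b)$.

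### 2.1 Submanifolds and tangent spheres

Submanifolds are smooth, embedded, without boundary, and of dimension $d\geq1$. Open subsets of $\mathbb R^{d_0}$ are allowed. For a vector $\nu$ normal to $M$ at $x$, let $S_\nu=\langle\mathrm{II}_x(\cdot,\cdot),\nu\rangle$ be the shape operator. Its eigenvalues are the $\kappa_l(x,\nu)$.

We call a function of the form $f(x)=\lambda\|x\|^2+\langle v,x\rangle+\text{const}$ *spherical*. The restriction $f|_M$ has a critical point at $x$ exactly when $\nu=2\lambda x+v$ is normal. Its Hessian there is $2\lambda\,\mathrm{Id}+S_\nu$, and every pair $(\lambda,\nu)$ arises in this way. Formula (2) can therefore be restated as follows.

> $(\ast)$ The number $d-d_*(M)$ is the largest $k$ for which some spherical function, restricted to $M$, has a critical point whose Hessian has at least $k$ positive and at least $k$ negative eigenvalues.

### 2.2 Gromov-Wasserstein distance

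Put $b=\mathsf d_{\mathcal Y}^2$. Expanding the square shows that solving (1) is equivalent to maximizing

$$J(\pi)=\iint\|x-x'\|^2\,b(y,y')\,d\pi(x,y)\,d\pi(x',y').$$

We use the same formula for signed measures. A maximizer exists because $J$ is weakly continuous and $\Pi(\mu_0,\mu_1)$ is weakly compact. If $\mathcal Y$ is Euclidean, $\mu_1$ is centered, and $\mu_0$ has mean $\bar x$, then on $\Pi(\mu_0,\mu_1)$ we have (cf. [18])

$$J(\pi)=2\int\|x-\bar x\|^2\|y\|^2d\pi+4\left\|\int xy^\intercal d\pi\right\|_F^2+\text{const}.\tag{3}$$

For a general target, the linearization of $J$ at $\pi$ is governed by

$$c_\pi(x,y)=\int\|x-x'\|^2\,b(y,y')\,d\pi(x',y').$$

For each $y$, this is a spherical function of $x$.

**Proposition 1 (Slack of an optimal plan).** *Let $\mu_0\in\mathcal P(\mathbb R^{d_0})$ be compactly supported, let $\mathcal Y$ be compact, and let $\pi$ solve (1). There is a continuous $\psi:\mathcal Y\to\mathbb R$ such that, with $\varphi(x)=\max_y\{c_\pi(x,y)-\psi(y)\}$, the nonnegative function*

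$$s(x,y)=\varphi(x)+\psi(y)-c_\pi(x,y)$$

*vanishes on $\operatorname{spt}(\pi)$. Moreover, for some $L<\infty$,*

$$J(\pi'-\pi)\le2\int s\,d\pi'\qquad\text{for all }\pi'\in\Pi(\mu_0,\mu_1),\tag{4}$$

$$s(x',y)\le L\|x-x'\|\,\mathsf d_{\mathcal Y}(y,y')\qquad\text{for all }(x,y),(x',y')\in\operatorname{spt}(\pi).\tag{5}$$

The proof is in Appendix A.1. Inequality (4) records the information that is lost when (1) is replaced by its linearization.

## 3 Structural properties

We work in the following setting.

**Assumption 1.** *$M\subset\mathbb R^{d_0}$ is a $d$-dimensional submanifold. The source $\mu_0$ is supported in a compact subset of $M$ and is absolutely continuous with respect to the volume of $M$. The target $\mu_1$ is a probability measure on a compact metric space $\mathcal Y$.*

### 3.1 Existence below the critical dimension

**Theorem 1 (Existence of Gromov-Monge maps).** *Under Assumption 1, if $\mu_1\perp\mathcal H^{d_*(M)}$, then every solution of (1) is induced by a map.*

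The proof (Appendix A.2) studies the Hessian $H(x,y)\succeq0$ of $s(\cdot,y)|_M$ at points of the plan. A small target forces $H$ to have a large kernel. If $x$ is split between $y_1$ and $y_2$, then (4) forces the kernels of $H(x,y_1)$ and $H(x,y_2)$ to meet only at $0$. Indeed, along a common null direction the two portions of mass could be slid apart at a profit. Finally, $H(x,y_1)-H(x,y_2)$ is the Hessian of a spherical function at a critical point, so $(\ast)$ bounds the size of the smaller kernel.

**Remark 1 (Values of $d_*$).** Open subsets of affine planes and of round spheres have $d_*=d$. Theorem 1 thus covers the alignment of a solid body with a surface, and of a density on $\mathbb R^d$ with any compactly supported singular measure on $\mathbb R^d$. The standard embeddings of $\mathbb S^k\times\mathbb R^{d-k}$ and $\mathbb S^k\times\mathbb S^{d-k}$ have $d_*=\max(k,d-k)$. If some shape operator has simple spectrum, then $d_*=\lceil d/2\rceil$. Since $d_*\ge1$, finite targets are always covered, with no condition on their atoms.

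### 3.2 Nonexistence at the critical dimension

**Theorem 2 (Sharpness on every submanifold).** *Let $M\subset\mathbb R^{d_0}$ be any submanifold. There exist a compactly supported $\mu_0\in\mathcal P(M)$ with bounded density and a compactly supported $\mu_1\in\mathcal P(\mathbb R^{d_0+1})$ with*

$$\dim_H\operatorname{spt}(\mu_1)=d_*(M)$$

*such that (1) has a unique solution. This solution splits every point of a set of positive $\mu_0$-measure equally between two distinct points. In particular, no Gromov-Monge map exists.*

The two branches of the plan come from the following decomposition of a saddle, which we apply to a spherical function restricted to $M$.

**Proposition 2 (Thin convex decomposition of a saddle).** *Let $g$ be smooth near $0\in\mathbb R^d$. Suppose that $\nabla^2g(0)$ has $k_1$ positive and $k_2$ negative eigenvalues, where $k_1+k_2=d$. Then every neighborhood of $0$ contains a compact set $E$ of positive Lebesgue measure with the following property. There are continuous $\beta_i:E\to\mathbb R$ and $T_i:E\to\mathbb R^d$, for $i=1,2$, and a constant $C$ such that, writing*

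$$B_i(t,z)=\beta_i(t)-\beta_i(z)-\langle T_i(z),t-z\rangle,$$

*the following statements hold.*

1. *$\beta_1-\beta_2=g$ and $T_1-T_2=\nabla g$ on $E$. For distinct $t,z\in E$, we have $B_i(t,z)>0$ and $\|T_i(t)-T_i(z)\|^2\le CB_i(t,z)$.*
2. *$\dim_HT_i(E)\le k_i$.*
3. *For every $F:\mathbb R^d\times\mathbb R^d\to\mathbb R$ with $\|F\|_{C^2}<\infty$, there are continuous $W_1,W_2:E\to\mathbb R$ such that $F(T_1,T_2)=W_1+W_2$ and*
$$|W_i(t)-W_i(z)|\le C\|F\|_{C^2}\sqrt{B_i(t,z)}\qquad\text{for all }t,z\in E.$$

Points 1 and 2 produce a split plan with a thin target that is optimal for a linear transport problem. This alone is not enough for (1), because of (4). Point 3 supplies the missing stability: the quadratic gain of any rearrangement is at most a constant times its linear loss. The construction (Appendix A.3) reconciles points 2 and 3 by flattening $\beta_1$ and $\beta_2$ alternately, at widely separated scales. Appendix A.4 then adds finitely many target atoms that make the split plan the global optimum.

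Theorems 1 and 2 identify the manifolds on which a drop in dimension suffices.

**Corollary 1 (Planes and spheres).** *For a connected submanifold $M$ of dimension $d\ge2$, the following are equivalent.*

1. *A Gromov-Monge map exists whenever Assumption 1 holds and $\dim_H\operatorname{spt}(\mu_1)<d$.*
2. *$M$ is an open subset of an affine $d$-plane or of a round $d$-sphere.*

Indeed, by Theorems 1 and 2, the first statement is equivalent to $d_*(M)=d$. By (2), this means that every shape operator is a multiple of the identity. The connected submanifolds with this property, called totally umbilical, are exactly those in the second statement [4].

### 3.3 Rectifiable targets

When $d_*(M)=d/2$, a Euclidean target at the critical dimension still admits a map if it is rectifiable.

**Theorem 3 (Rectifiable targets of half dimension).** *Suppose that Assumption 1 holds with $d=2k$ and $\mathcal Y\subset\mathbb R^{d_1}$ equipped with the Euclidean distance. If $\mu_1$ is concentrated on countably many Lipschitz images of $\mathbb R^k$, then a Gromov-Monge map exists.*

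This covers, for example, the alignment of a surface with a rectifiable curve. In contrast to Theorem 1, the conclusion concerns one optimal plan rather than all of them. The proof (Appendix A.5) shows that an optimal plan which is an extreme point of $\Pi(\mu_0,\mu_1)$ cannot split mass.

## 4 Statistical properties

Let $\hat\mu_{1,n}$ be the empirical measure of the first $n$ terms of an i.i.d. sequence with law $\mu_1$. The pair $(\mu_0,\hat\mu_{1,n})$ is semi-discrete, so under Assumption 1 it has a Gromov-Monge map $\hat T_n$ by Theorem 1. The critical dimension also governs the convergence of these maps.

**Theorem 4 (Consistency of semi-discrete maps).** *Each of the following holds almost surely, for every choice of the maps $\hat T_n$.*

1. *Under the hypotheses of Theorem 1, $\inf_T\int\mathsf d_{\mathcal Y}(\hat T_n,T)\,d\mu_0\to0$, where $T$ ranges over the Gromov-Monge maps from $\mu_0$ to $\mu_1$.*
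2. *For the pair $(\mu_0,\mu_1)$ of Theorem 2, no subsequence of $(\hat T_n)$ converges in $L^1(\mu_0)$.*

The proof is in Appendix A.6. In the second case the plans converge weakly, while the maps oscillate between the two branches.

## 5 Conclusion

We have determined, for every submanifold of a Euclidean space, the Hausdorff dimension of the target at which the quadratic GW problem can first force an absolutely continuous source to split mass. Three questions are not settled here. First, the source in Theorem 2 is partly carried by a Cantor set, and we do not know whether the threshold is the same for smooth positive densities. Second, for targets that are smooth manifolds of dimension $k$ with $d_*(M)\le k<d$, we treat only the Euclidean case $k=d/2$. Third, formula (2) relies on the quadratic exponents and on the ambient distance, and we make no claim for other exponents or for the geodesic distance on $M$.

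## A Proof of main results

### A.1 Proof of Proposition 1

For $\sigma=\pi'-\pi$ and $\theta\in(0,1]$, optimality gives

$$0\ge J(\pi+\theta\sigma)-J(\pi)=2\theta\int c_\pi\,d\sigma+\theta^2J(\sigma).$$

Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $\pi$ maximizes $\int c_\pi\,d\pi'$ over $\pi'\in\Pi(\mu_0,\mu_1)$. Kantorovich duality for a continuous cost on compact spaces [17, Theorem 5.10] provides $\psi$ with $s=0$ on $\operatorname{spt}(\pi)$. As $\sigma$ has zero marginals, $\int c_\pi\,d\sigma=-\int s\,d\pi'$, and taking $\theta=1$ yields (4).

For two points of $\operatorname{spt}(\pi)$,

$$s(x',y)+s(x,y')=\int\left(\|x-\tilde x\|^2-\|x'-\tilde x\|^2\right)\left(b(y,\tilde y)-b(y',\tilde y)\right)d\pi(\tilde x,\tilde y).$$

Squared distances are Lipschitz on bounded sets, so (5) follows. □

### A.2 Proof of Theorem 1

Let $\pi$ be optimal and let $(\pi_x)$ be its disintegration with respect to $\mu_0$. Cover $\operatorname{spt}(\mu_0)$ by finitely many charts $\chi:U\to M$, where $U\subset\mathbb R^d$ is a ball and $\chi$ extends to an embedding of a larger ball. We fix one chart and identify $x=\chi(t)$ with $t$. In this chart $\mu_0$ has a Lebesgue density, and (5) holds with $\|t-t'\|$ in place of $\|x-x'\|$ after enlarging $L$.

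The function $\varphi\circ\chi$ is a supremum of functions with uniformly bounded second derivatives, so it is semiconvex. By Alexandrov's theorem [6, Section 6.4], it has a second-order Taylor expansion almost everywhere. Since $s\ge0$ vanishes on $\operatorname{spt}(\pi)$, for $\pi$-a.e. $(t,y)$ we get

$$s(t+h,y)=\tfrac12h^\intercal H(t,y)h+o(\|h\|^2),\qquad H(t,y)\succeq0,\tag{6}$$

with $H$ Borel. Define a measure on triples $\omega=(t,y_1,y_2)$ by

$$d\gamma=d\pi_t(y_1)\,d\pi_t(y_2)\,d\mu_0(t),$$

and write $H_i=H(t,y_i)$. Over the chart, the $(t,y_i)$-marginal of $\gamma$ is $\pi$ for $i=1,2$.

**Lemma 1.** *If $k\ge1$ is an integer and $\mu_1\perp\mathcal H^k$, then $\operatorname{rank}H\le k-1$ holds $\pi$-almost everywhere.*

*Proof.* Let $\mathcal Y_0$ be a Borel set with $\mu_1(\mathcal Y_0)=1$ and $\mathcal H^k(\mathcal Y_0)=0$, and suppose that the claim fails. A positive semidefinite matrix of rank at least $k$ is positive definite on some coordinate $k$-plane. By (6), countable additivity, and inner regularity, we can find such a plane $V$, a number $\alpha>0$, and a compact set $\Gamma\subset\operatorname{spt}(\pi)\cap(U\times\mathcal Y_0)$ with $\pi(\Gamma)>0$ such that

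$$s(t+h,y)\ge\alpha\|h\|^2\qquad\text{for }(t,y)\in\Gamma,\ h\in V,\ \|h\|\le\alpha.$$

We may also assume that the projection $\Gamma_0\subset U$ of $\Gamma$ has diameter at most $\alpha$.

If $(t,y),(t',y')\in\Gamma$ and $t'-t\in V$, then (5) gives $\alpha\|t-t'\|\le L\,\mathsf d_{\mathcal Y}(y,y')$. Each slice of $\Gamma_0$ parallel to $V$ is therefore a Lipschitz image of a subset of $\mathcal Y_0$, and so it is $\mathcal H^k$-null. By Fubini's theorem, $\Gamma_0$ is Lebesgue null. This contradicts $\mu_0(\Gamma_0)\ge\pi(\Gamma)>0$. □

The next lemma needs no assumption on the dimension of the target.

**Lemma 2.** *For $\gamma$-a.e. triple with $y_1\ne y_2$, the matrix $H_1+H_2$ is positive definite.*

*Proof.* Suppose not. Then there is a Borel set $N\subset\{y_1\ne y_2\}$ with $\gamma(N)>0$, and a Borel field of unit vectors $\xi(\omega)\in\ker(H_1+H_2)$ on $N$. By (6), we may shrink $N$ so that, for some $\Lambda$,

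$$t+h\in U\quad\text{and}\quad s(t+h,y_i)\le\Lambda\|h\|^2\qquad\text{for }\omega\in N,\ \|h\|\le1/\Lambda,\ i=1,2.$$

In particular, $H_i\preceq2\Lambda\,\mathrm{Id}$ on $N$.

Consider the continuous function

$$K(\omega,e;\omega',e')=\langle\nabla\chi(t)e,\nabla\chi(t')e'\rangle\left[b(y_1,y_2')+b(y_2,y_1')-b(y_1,y_1')-b(y_2,y_2')\right].$$

It is positive when $(\omega,e)=(\omega',e')$, $e\ne0$, and $y_1\ne y_2$. Restrict $(\omega,\xi(\omega))$ to a small open set that still carries positive mass. We may then assume that, on $N$, the points $y_1$ and $y_2$ range over disjoint sets, and that for some $\alpha>0$,

$$K(\omega,e;\omega',e')\ge\alpha\quad\text{whenever }\omega,\omega'\in N,\ \|e-\xi(\omega)\|\le\alpha,\ \|e'-\xi(\omega')\|\le\alpha.\tag{7}$$

Fix $\eta\in(0,\alpha)$. Partition $N$ into finitely many Borel sets $N_l$, and choose unit vectors $e_l$ with $\|\xi-e_l\|\le\eta$ on $N_l$. Let $\zeta=e_l$ on $N_l$, and let $f_l$ be the Lebesgue density of the $t$-marginal of $\gamma|_{N_l}$. For small $\tau>0$, put

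$$\gamma^\tau_\pm=\sum_l\frac{f_l(t)\wedge f_l(t\pm\tau e_l)}{f_l(t)}\,\gamma|_{N_l},$$

$$\sigma_\tau=\int\left(\delta_{(t+\tau\zeta,y_1)}-\delta_{(t,y_1)}\right)d\gamma_+^\tau+\int\left(\delta_{(t-\tau\zeta,y_2)}-\delta_{(t,y_2)}\right)d\gamma_-^\tau .$$

The $\mathcal Y$-marginal of $\sigma_\tau$ is zero. Its $t$-marginal is also zero, because translation by $\tau e_l$ carries $f_l\wedge f_l(\cdot+\tau e_l)$ to $f_l\wedge f_l(\cdot-\tau e_l)$. The two subtracted measures are each bounded by $\pi$ and live on disjoint sets. Hence $\pi+\sigma_\tau\in\Pi(\mu_0,\mu_1)$. Since translations are continuous in $L^1$, we have $\gamma_\pm^\tau\to\gamma|_N$ in total variation as $\tau\downarrow0$.

By (6), the bound $\gamma^\tau_\pm\le\gamma|_N$, and dominated convergence,

$$\limsup_{\tau\downarrow0}\frac2{\tau^2}\int s\,d(\pi+\sigma_\tau)\le\int_N\zeta^\intercal(H_1+H_2)\zeta\,d\gamma\le4\Lambda\eta^2.$$

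The mixed difference of $\|x-x'\|^2$ under increments $\Delta x$ and $\Delta x'$ equals $-2\langle\Delta x,\Delta x'\rangle$. With (7), this gives

$$\lim_{\tau\downarrow0}\frac{J(\sigma_\tau)}{\tau^2}=2\iint_{N\times N}K\left(\omega,\zeta(\omega);\omega',\zeta(\omega')\right)d\gamma(\omega)\,d\gamma(\omega')\ge2\alpha\gamma(N)^2.$$

Thus (4) implies $2\alpha\gamma(N)^2\le4\Lambda\eta^2$. Letting $\eta\downarrow0$ yields a contradiction. □

*Proof of Theorem 1.* If $\pi$ is not induced by a map, then $\gamma(y_1\neq y_2)>0$ in some chart. Choose a triple with $y_1\ne y_2$ at which (6) and the conclusions of both lemmas hold, taking $k=d_*(M)$ in Lemma 1. The function

$$s(\cdot,y_1)-s(\cdot,y_2)=c_\pi(\cdot,y_2)-c_\pi(\cdot,y_1)+\text{const}$$

is spherical. By (6), its restriction to $M$ has a critical point at $t$ with Hessian $H_1-H_2$. By Lemma 2, this Hessian is positive definite on $\ker H_2$ and negative definite on $\ker H_1$. By Lemma 1, both kernels have dimension at least $d-d_*(M)+1$. This contradicts $(\ast)$. □

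### A.3 Proof of Proposition 2

After a linear change of variables, $\nabla^2g(0)=\operatorname{diag}(I_{k_1},-I_{k_2})$. Blocks of size zero are allowed throughout. Fix a small $\epsilon_1>0$ and set

$$\epsilon_{m+1}=\epsilon_m^{m+9},\qquad\rho_m=\epsilon_m^2,\qquad\eta_m=\epsilon_m^{1/4}.$$

The constants $C$, and those implicit in $O(\cdot)$, depend only on $g$ and $d$. We take $\epsilon_1$ small in terms of these constants and of the given neighborhood.

When $m$ is fixed, we drop the index $m$ from $\epsilon_m,\rho_m,\eta_m$ and write $\epsilon'=\epsilon_{m+1}$ and $\rho'=\rho_{m+1}$. We let $(i,j)=(i(m),j(m))$ equal $(1,2)$ for odd $m$ and $(2,1)$ for even $m$. For a function $f$ differentiable at $z$, put $B_f(t,z)=f(t)-f(z)-\langle\nabla f(z),t-z\rangle$. This quantity does not depend on the choice of linear coordinates.

**Step 1: the construction.** Generation $m$ consists of finitely many disjoint compact sets, called $m$-cells, together with functions $\beta_1^m,\beta_2^m$. These functions are smooth on each cell and satisfy $\beta_1^m-\beta_2^m=g$. Every $m$-cell is a cube of side between $\rho/2$ and $\rho$ in some linear coordinate system. All coordinate systems used will distort the Euclidean norm by a factor of at most $2$.

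Each $m$-cell $Q$, with center $p$, is also assigned linear coordinates $(u,v)\in\mathbb R^{k_i}\times\mathbb R^{k_j}$ in which

$$\nabla^2(\beta_i^m-\beta_j^m)(p)=\|u\|^2-\|v\|^2,\qquad\nabla^2\beta_i^m\equiv(1+\epsilon)\|u\|^2+\epsilon'\|v\|^2\ \text{ on }Q.\tag{8}$$

Since $\nabla^2g$ is Lipschitz, it follows that

$$\nabla^2\beta_j^m=\epsilon\|u\|^2+(1+\epsilon')\|v\|^2+O(\rho)\quad\text{on }Q.\tag{9}$$

There is one $1$-cell, the cube of side $\rho_1$ centered at $0$, with the standard coordinates. On it, $\beta_1^1$ is the homogeneous quadratic prescribed by (8), and $\beta_2^1=\beta_1^1-g$.

The children of an $m$-cell $Q$ are the closed cubes in the coordinates $(u,v)$ that have side $(1-\eta)\rho'$, have center in $\rho'\mathbb Z^d$, and lie in $Q$. These are the $(m+1)$-cells. Let $p'$ be the center of a child. Completing the square in $v$ gives

$$\nabla^2(\beta_i^m-\beta_j^m)(p')=\|L_1u\|^2-\|L_2v+L_3u\|^2 .$$

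Here $L_1$ and $L_2$ are symmetric and positive definite, the matrices $L_1-I$, $L_2-I$, $L_3$ are $O(\rho)$, and $L_1$ is a $C$-Lipschitz function of $p'\in Q$. Assign to the child the coordinates $(L_2v+L_3u,\,L_1u)$. As $i$ and $j$ now exchange roles, the first condition in (8) holds for generation $m+1$. The accumulated distortion is at most $\prod_m(1+C\rho_m)\le2$.

On the child, let $\beta_j^{m+1}$ be the quadratic polynomial that has the same value and gradient at $p'$ as $\beta_j^m$, and whose Hessian is the one required by (8) for generation $m+1$. Define $\beta_i^{m+1}$ by $\beta_1^{m+1}-\beta_2^{m+1}=g$.

The common increment $\delta=\beta_1^{m+1}-\beta_1^m=\beta_2^{m+1}-\beta_2^m$ vanishes to first order at $p'$. Its Hessian there is

$$(1+\epsilon_{m+2})\|L_1u\|^2+\epsilon'\|L_2v+L_3u\|^2-(1+\epsilon)\|u\|^2-\epsilon'\|v\|^2=-u^\intercal P(p')u+O(\epsilon'\rho),$$

where $P(p')=(1+\epsilon)I-L_1^2=\epsilon I+O(\rho)$. This Hessian varies by $O(\rho')$ on the child, and $\rho'\le\epsilon'\rho$. Hence, with $a=u(t)-u(p')$,

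$$\delta(t)=-\tfrac12a^\intercal P(p')a+R(t),\qquad|R|\le C\epsilon'\rho\rho'^2,\qquad\|\nabla R\|\le C\epsilon'\rho\rho'.\tag{10}$$

Let $E$ be the set of points that lie in a cell of every generation. The children of an $m$-cell fill all but a fraction $C(\eta+\rho'/\rho)$ of its volume. These fractions are summable, so $E$ has positive measure. By (10), for $l=1,2$ the functions $\beta_l^m$ and $\nabla\beta_l^m$ converge uniformly on $E$ to continuous limits $\beta_l$ and $T_l$, with

$$|\beta_l-\beta_l^m|+\|T_l-\nabla\beta_l^m\|\le C\rho_{m+1}.\tag{11}$$

The identities $\beta_1-\beta_2=g$ and $T_1-T_2=\nabla g$ pass to the limit.

**Step 2: proof of point 1.** For distinct $t,z\in E$, there is a unique $m$ such that they lie in different children of the same $m$-cell. We say that they *separate at level $m$*. Let $p'$ and $p''$ be the centers of these children. In the coordinates of the $m$-cell, write

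$$t-z=(\Delta u,\Delta v),\qquad r^2=\|\Delta u\|^2+\|\Delta v\|^2,$$

$$a=u(t)-u(p'),\qquad\tilde a=u(z)-u(p''),\qquad n=u(p')-u(p'').$$

The gaps between children give $r\ge\eta\rho'$ and $\|p'-p''\|\le Cr/\eta$. They also give the following alternative.

- If $n=0$, then $a-\tilde a=\Delta u$ and $\|\Delta u\|\le C\|\Delta v\|/\eta$.
- If $n\ne0$, then $\|a\|+\|\tilde a\|+\|n\|\le C\|\Delta u\|/\eta$ and $\|\Delta u\|\le C\|n\|$.

Put $P=P(p'')$. From (10), the bound $\|P(p')-P\|\le Cr/\eta$, and the identity $\rho/\eta^2=\epsilon^{3/2}$, we obtain

$$B_\delta(t,z)=-\tfrac12\left[a^\intercal Pa-\tilde a^\intercal P\tilde a-2\tilde a^\intercal P\Delta u\right]+O(\epsilon'\epsilon^{3/2}r^2),\tag{12}$$

$$\|\nabla\delta(t)-\nabla\delta(z)\|\le C\epsilon^{3/4}\|\Delta u\|+C\epsilon'r.\tag{13}$$

If $n=0$, the bracket in (12) equals $\Delta u^\intercal P\Delta u$. In both cases it is therefore $O(\epsilon\eta^{-2}\|\Delta u\|^2)=O(\epsilon^{1/2}\|\Delta u\|^2)$. Adding the contribution of $\beta_i^m$, which is given by (8), we find

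$$B_{\beta_i^{m+1}}(t,z)\ge\tfrac13\left(\|\Delta u\|^2+\epsilon'\|\Delta v\|^2\right).$$

For the index $j$ we compute the bracket more precisely. Since $\tilde a+\Delta u=a+n$ and $P=\epsilon I+O(\rho)$, it equals

$$\epsilon\left(\|a\|^2-\|a+n\|^2+\|\Delta u\|^2\right)+O(\epsilon^{3/2}r^2).$$

The coordinates of $n$ lie in $\rho'\mathbb Z$, and those of $a$ are at most $(1-\eta)\rho'/2$ in absolute value. Thus $\|a+n\|^2-\|a\|^2\ge\eta\|n\|^2$. By (9) and the convexity of the $m$-cell,

$$B_{\beta_j^{m+1}}(t,z)\ge\tfrac12\|\Delta v\|^2+\tfrac12\epsilon\eta\|n\|^2-C\epsilon^{3/2}r^2\ge C^{-1}\left(\epsilon^{5/4}\|\Delta u\|^2+\|\Delta v\|^2\right),$$

where the last step uses the alternative above.

By (11), passing from generation $m+1$ to the limit changes values and gradients by $O(\rho_{m+2})=O(\epsilon'^{20})$. This is negligible compared with $\epsilon'r^2\ge\epsilon'^6$. Using also (8), (9), and (13) for the gradients, we conclude that points separating at level $m$ satisfy

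$$\begin{aligned}B_i(t,z)&\ge C^{-1}\left(\|\Delta u\|^2+\epsilon'\|\Delta v\|^2\right),&\|T_i(t)-T_i(z)\|&\le C\left(\|\Delta u\|+\epsilon'\|\Delta v\|\right),\\B_j(t,z)&\ge C^{-1}\left(\epsilon^{5/4}\|\Delta u\|^2+\|\Delta v\|^2\right),&\|T_j(t)-T_j(z)\|&\le C\left(\epsilon^{3/4}\|\Delta u\|+\|\Delta v\|\right).\end{aligned}\tag{14}$$

Point 1 follows.

**Step 3: proof of point 2.** Let $Q$ be an $m$-cell. By (8) and (11), the set $T_i(E\cap Q)$ lies within distance $C\epsilon_{m+1}$ of a $k_i$-dimensional disk of radius $1$. There are at most $C\rho_m^{-d}$ such cells. Hence $T_i(E)$ is covered by

$$C\rho_m^{-d}\,\epsilon_{m+1}^{-k_i}=C\,\epsilon_{m+1}^{-k_i-2d/(m+9)}$$

balls of radius $C\epsilon_{m+1}$. Each value of $i$ occurs for infinitely many $m$, so $\dim_HT_i(E)\le k_i$.

**Step 4: proof of point 3.** For $t\in E$, let $A_m(t)$ be the value of $\nabla\beta^m_{i(m)}$ at the center of the $(m+1)$-cell containing $t$. By (8) and (11),

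$$\|T_{i(m)}-A_m\|\le C\epsilon_{m+1}^2,\qquad\text{and hence}\qquad\|A_{m+1}-A_{m-1}\|\le C\epsilon_m^2\quad(m\ge2).\tag{15}$$

We claim that $A_m$ is controlled by both $B_1$ and $B_2$:

$$\|A_m(t)-A_m(z)\|\le C\epsilon_m^{-1}\sqrt{B_1(t,z)\wedge B_2(t,z)}.\tag{16}$$

To see this, let $t$ and $z$ separate at level $l$.

- If $l>m$, the left side of (16) is zero.
- If $l=m$, then (8) bounds it by $C(\|n\|+\epsilon'\|p'-p''\|)\le C\eta^{-1}(\|\Delta u\|+\epsilon'\|\Delta v\|)$. The claim follows from (14), since $\eta^{-1}\epsilon^{-5/8}\le\epsilon^{-1}$.
- If $l<m$, then $r\ge\eta_l\rho_{l+1}\ge\epsilon_{m+1}^2$, so (14) and (15) bound it by $Cr$. On the other hand, (14) gives $B_1\wedge B_2\ge C^{-1}\epsilon_{l+1}r^2\ge C^{-1}\epsilon_mr^2$.

Now assume $\|F\|_{C^2}\le1$, and write

$$\square(p,p';q,q')=F(p,q)-F(p',q)-F(p,q')+F(p',q').$$

This expression is $C\|q-q'\|$-Lipschitz in $(p,p')$ and $C\|p-p'\|$-Lipschitz in $(q,q')$. For $m\ge2$, define

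$$G_m=\begin{cases}\square(T_1,A_m;A_{m+1},A_{m-1}),&m\text{ odd},\\ \square(A_{m+1},A_{m-1};T_2,A_m),&m\text{ even}.\end{cases}$$

For odd $m$, direct cancellation gives

$$\square(T_1,A_m;T_2,A_{m+1})=G_{m+1}+G_{m+2}+\square(T_1,A_{m+2};T_2,A_{m+3}).$$

The last term tends to zero uniformly by (15). Summing over odd $m$ shows that $F(T_1,T_2)=W_1+W_2$, where

$$W_1=F(T_1,A_2)+\sum_{m\ge3\text{ odd}}G_m,\qquad W_2=F(A_1,T_2)-F(A_1,A_2)+\sum_{m\ge2\text{ even}}G_m.$$

Both series converge uniformly by (15). Point 1, (15), and (16) yield

$$|G_m(t)-G_m(z)|\le C\left(\epsilon_m^2\,\epsilon_m^{-1}+\epsilon_{m+1}^2\,\epsilon_{m+1}^{-1}\right)\sqrt{B_{i(m)}(t,z)}\le C\epsilon_m\sqrt{B_{i(m)}(t,z)}.$$

For $l=1,2$, the remaining terms of $W_l$ have increments at most $C\epsilon_2^{-1}\sqrt{B_l(t,z)}$. Since $\sum_m\epsilon_m<\infty$, point 3 holds with a constant that also depends on $\epsilon_1$. □

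### A.4 Proof of Theorem 2

By $(\ast)$, there are a spherical function $f$ and a critical point $x_0$ of $f|_M$ whose Hessian has at least $d-d_*(M)$ eigenvalues of each sign. Adding a small multiple of $\|x-x_0\|^2$ makes this Hessian nondegenerate. Its signature $(k_1,k_2)$ then satisfies $\max(k_1,k_2)\le d_*(M)$.

Spherical functions restrict to spherical functions on affine subspaces. We may therefore assume that the affine hull of $M$ is $\mathbb R^{d_0}$. Parametrize $M$ near $x_0$ as a graph $\chi$ over its tangent space, with $\chi(0)=x_0$. Then $t$ is an affine function of $x=\chi(t)$. Put $g=f\circ\chi$.

**Step 1: a finite configuration.** Choose affinely independent points $x_1,\dots,x_{d_0+1}\in M\setminus\{x_0\}$. Choose distinct positive weights $w_0,\dots,w_{d_0+1}$ with sum one, and translate so that $\sum_lw_lx_l=0$. The matrix $\Sigma=\sum_lw_lx_lx_l^\intercal$ is invertible. Let $r>0$ be the radius given by Lemma 3 in Appendix B.

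Since $x_0$ is an affine combination of the other points, there are real numbers $\zeta_l$ with

$$\sum_lw_l\zeta_l=0,\qquad\sum_lw_l\zeta_lx_l=0,\qquad\zeta_0\ne0,\qquad|\zeta_l|<r/2.$$

The points $y_l^\circ=(x_l,\zeta_l)\in\mathbb R^{d_0+1}$ then satisfy

$$\sum_lw_ly_l^\circ=0,\qquad\sum_lw_lx_l(y_l^\circ)^\intercal=\boldsymbol K,\qquad\text{where }\boldsymbol K=(\Sigma\ \ 0).$$

Let $\Psi(y)=(\|y\|^2,4\boldsymbol Ky)$. Since $\zeta_0\ne0$, this map is a diffeomorphism near $y_0^\circ$.

**Step 2: the marginals.** Let $r'\in(0,r)$ be small. Apply Proposition 2 to $g$, in a neighborhood of $0$ on which $\nabla g$ is a diffeomorphism and $\chi$ takes values in $\mathbb B(x_0,r')$. Let $(Z,I)$ be uniform on $E\times\{1,2\}$, and let $\nu_0$ be the law of $\chi(Z)$. For $l\ge1$, let $\nu_l$ be a probability measure with bounded density and compact support in $M\cap\mathbb B(x_l,r')$. Set $\mu_0=\sum_lw_l\nu_l$, and let $\bar x$ be its mean.

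There are linear maps $\Lambda:\mathbb R^{d+1}\to\mathbb R^{d_0+1}$ and $\ell:\mathbb R^{d+1}\to\mathbb R$ such that, for $x=\chi(t)$,

$$\langle p,t\rangle+\theta g(t)=\left\langle\Lambda(p,\theta),\left(\|x-\bar x\|^2,\,x-\bar x\right)\right\rangle+\ell(p,\theta).\tag{17}$$

The map $\Lambda$ is injective because $g$ is not affine. For small $\tau>0$, the map

$$Y(p,\theta)=\Psi^{-1}\left(\Psi(y_0^\circ)+\tau\Lambda(p,\theta)\right)$$

is defined and injective on a fixed open ball containing $T_1(E)\times\{0\}$ and $T_2(E)\times\{1\}$. On that ball, $\|Y-y_0^\circ\|_{C^2}=O(\tau)$. From here on, implicit constants are independent of $\tau$.

Put $Y_1=Y(T_1,0)$ and $Y_2=Y(T_2,1)$, and define

$$\pi=w_0\operatorname{Law}\left(\chi(Z),Y_I(Z)\right)+\sum_{l\ge1}w_l\,\nu_l\otimes\delta_{y_l}.$$

The atoms $y_1,\dots,y_{d_0+1}$ are determined by the linear equations

$$\int y\,d\pi=0,\qquad\int xy^\intercal d\pi=\boldsymbol K.\tag{18}$$

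For small $r'$, the means of $\nu_1,\dots,\nu_{d_0+1}$ are affinely independent, so (18) has a unique solution. By Step 1, this solution is as close as we wish to $(y_l^\circ)_{l\ge1}$ if first $r'$ and then $\tau$ is chosen small.

Let $\mu_1$ be the second marginal of $\pi$. The pair $(\mu_0,\mu_1)$ satisfies the hypothesis of Lemma 3. By point 2 of Proposition 2, $\dim_H\operatorname{spt}(\mu_1)\le d_*(M)$. Since $Y_1(z)\ne Y_2(z)$ for all $z\in E$, the plan $\pi$ splits the points of $\chi(E)$ as claimed.

**Step 3: optimality and uniqueness.** Let $\pi'$ solve (1). By Lemma 3 and the gluing lemma,

$$\pi'=w_0\operatorname{Law}\left(\chi(U),Y_I(Z)\right)+\sum_{l\ge1}w_l\,\nu_l\otimes\delta_{y_l},$$

where $U$ is uniform on $E$ and is coupled in some way with $(Z,I)$. Set

$$h=\mathbb E\,B_I(U,Z),\qquad\boldsymbol\Delta=\mathbb E\left[(\chi(U)-\chi(Z))\,Y_I(Z)^\intercal\right].$$

By (3) and (18),

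$$J(\pi')-J(\pi)=2\int\left\langle\Psi(y),\left(\|x-\bar x\|^2,\,x-\bar x\right)\right\rangle d(\pi'-\pi)+4w_0^2\|\boldsymbol\Delta\|_F^2.$$

Evaluate the integrand at $(\chi(t),Y_i(z))$. Terms that depend only on $t$, or only on $(z,i)$, integrate to zero. Up to such terms, (17) shows that the integrand equals

$$\tau\left[\langle T_i(z),t\rangle+\mathbb 1_{\{i=2\}}g(t)\right].$$

Since $\beta_1-\beta_2=g$, this agrees with $-\tau B_i(t,z)$ up to terms of the same kind. Therefore

$$J(\pi')-J(\pi)=-2w_0\tau h+4w_0^2\|\boldsymbol\Delta\|_F^2.\tag{19}$$

We now bound $\boldsymbol\Delta$. Point 1 of Proposition 2 and Jensen's inequality give $\mathbb E\|Y_I(U)-Y_I(Z)\|=O(\tau\sqrt h)$. As $U$ and $Z$ have the same law, it follows that

$$\begin{aligned}\boldsymbol\Delta&=\mathbb E\left[\chi(U)Y_I(U)^\intercal-\chi(Z)Y_I(Z)^\intercal\right]+O(\tau\sqrt h)\\&=\mathbb E\left[(W(U)-W(Z))\,\mathbb 1_{\{I=1\}}\right]+O(\tau\sqrt h),\end{aligned}$$

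where $W=\chi\,(Y_1-Y_2)^\intercal$.

On $E$ we have $t=(\nabla g)^{-1}(T_1(t)-T_2(t))$. After multiplying by a fixed cutoff, each entry of $W$ therefore has the form $F(T_1,T_2)$ with $\|F\|_{C^2}=O(\tau)$. Decompose $W=W_1+W_2$ entrywise by point 3 of Proposition 2. Since $\mathbb E[W_2(U)-W_2(Z)]=0$, the last expectation above equals

$$\mathbb E\left[(W_1(U)-W_1(Z))\,\mathbb 1_{\{I=1\}}\right]-\mathbb E\left[(W_2(U)-W_2(Z))\,\mathbb 1_{\{I=2\}}\right]=O(\tau\sqrt h).$$

Substituting in (19), we obtain

$$0\le J(\pi')-J(\pi)\le(-2w_0\tau+C\tau^2)\,h,$$

with $C$ independent of $\tau$ and $\pi'$. For small $\tau$, this forces $h=0$. By point 1 of Proposition 2, $U=Z$ almost surely, and so $\pi'=\pi$.

Finally, if $\dim_H\operatorname{spt}(\mu_1)$ were smaller than $d_*(M)$, Theorem 1 would imply that $\pi$ is induced by a map. The dimension is therefore exactly $d_*(M)$. □

### A.5 Proof of Theorem 3

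After translating the target, (3) shows that $J$ is convex on $\Pi(\mu_0,\mu_1)$. By Bauer's maximum principle, some optimal plan $\pi$ is an extreme point of this set. Suppose that $\pi$ is not induced by a map, and use the notation of Appendix A.2.

By Lemma 2, (6), countable additivity, and inner regularity, there are $\alpha>0$ and a compact set $S$ of triples in one chart, with $\gamma(S)>0$, on which the following hold.

- Both $(t,y_1)$ and $(t,y_2)$ lie in $\operatorname{spt}(\pi)$, and $t$ ranges over a set of diameter at most $\alpha$.
- We have $s(t+h,y_1)+s(t+h,y_2)\ge\alpha\|h\|^2$ for $\|h\|\le\alpha$.
- The points $y_1$ and $y_2$ range over disjoint sets, and $y_i\in F_i(\mathbb R^k)$ for fixed Lipschitz maps $F_1,F_2$.

By (5), any two triples in $S$ satisfy

$$\alpha\|t-t'\|\le L\left(\|y_1-y_1'\|+\|y_2-y_2'\|\right).$$

Using Borel right inverses of the $F_i$ and a Lipschitz extension, we can thus write $\gamma|_S$ as the image of a nonzero measure $\varrho$ on $\mathbb R^k\times\mathbb R^k=\mathbb R^d$ under

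$$\theta\mapsto\left(\Xi(\theta),F_1(\theta_1),F_2(\theta_2)\right),$$

where $\Xi:\mathbb R^d\to\mathbb R^d$ is Lipschitz.

Since $\Xi_\sharp\varrho$ is absolutely continuous, $\varrho$ vanishes on every Borel set whose image under $\Xi$ is Lebesgue null. Hence $\varrho$ is absolutely continuous and, by the area formula, is concentrated on $\{\det\nabla\Xi\ne0\}$. The latter set is a countable union of Borel sets on which $\Xi$ is injective [6, Section 3.3]. So there is a bounded Borel set $A$ of positive measure on which $\Xi$ is injective and the density of $\varrho$ is at least some $\alpha'>0$.

Choose small nonzero vectors $h_1\in\mathbb R^k\times\{0\}$ and $h_2\in\{0\}\times\mathbb R^k$. By continuity of translations in $L^1$, there is a Borel set $A'$ of positive measure such that $A'$, $A'+h_1$, $A'+h_2$, and $A'+h_1+h_2$ lie in $A$. After shrinking $A'$, these four sets are disjoint. The signed measure

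$$d\varsigma=\alpha'\left(\mathbb 1_{A'}-\mathbb 1_{A'+h_1}-\mathbb 1_{A'+h_2}+\mathbb 1_{A'+h_1+h_2}\right)d\theta$$

has zero marginals in $\theta_1$ and $\theta_2$. It also satisfies $|\varsigma|\le\varrho$ and $\Xi_\sharp\varsigma\ne0$.

Put $\sigma=(\Xi,F_1)_\sharp\varsigma-(\Xi,F_2)_\sharp\varsigma$. This measure has zero marginals. Its two terms live on disjoint sets, so $\sigma\ne0$ and $|\sigma|\le\pi$. Thus $\pi\pm\sigma\in\Pi(\mu_0,\mu_1)$, which contradicts extremality. □

### A.6 Proof of Theorem 4

We work on the almost sure event that $\hat\mu_{1,n}\to\mu_1$ weakly. Every $\pi'\in\Pi(\mu_0,\mu_1)$ is then a weak limit of couplings of $(\mu_0,\hat\mu_{1,n})$, obtained by gluing $\pi'$ with optimal $1$-Wasserstein couplings of $(\mu_1,\hat\mu_{1,n})$. By continuity of $J$, every weak limit point of $\pi_n=(\mathrm{Id},\hat T_n)_\sharp\mu_0$ solves (1).

For point 1, compactness and Theorem 1 show that every subsequence has a further subsequence along which $\pi_n\to(\mathrm{Id},T)_\sharp\mu_0$, for some Gromov-Monge map $T$. Given $\epsilon>0$, Lusin's theorem provides a compact set $K$ with $\mu_0(K)>1-\epsilon$ on which $T$ is continuous. The set

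$$\{(x,y):x\in K,\ \mathsf d_{\mathcal Y}(y,T(x))\ge\epsilon\}$$

is closed and is null for the limit plan. By the portmanteau theorem, $\limsup\mu_0\left(\mathsf d_{\mathcal Y}(\hat T_n,T)\ge\epsilon\right)\le\epsilon$ along this subsequence. As $\mathcal Y$ is bounded, point 1 follows.

For point 2, an $L^1(\mu_0)$-limit of a subsequence would induce a weak limit point of $(\pi_n)$. It would thus be a Gromov-Monge map, contradicting Theorem 2. □

## B Auxiliary results

**Lemma 3 (Small clusters are matched with each other).** *Let $x_0,\dots,x_N\in\mathbb R^{d_0}$ be distinct, and let $w_0,\dots,w_N$ be distinct positive weights with sum one. There is $r>0$ such that the balls $\mathbb B(x_l,r)$ are disjoint and the following holds. Suppose that $\mu_0\in\mathcal P(\mathbb R^{d_0})$ and $\mu_1\in\mathcal P(\mathbb R^{d_0+1})$ satisfy*

$$\mu_0\left(\mathbb B(x_l,r)\right)=\mu_1\left(\mathbb B((x_l,0),r)\right)=w_l\qquad\text{for all }l.$$

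*Then every solution of (1) is concentrated on $\bigcup_l\mathbb B(x_l,r)\times\mathbb B((x_l,0),r)$.*

*Proof.* Suppose not. Then there are radii $r_n\downarrow0$, corresponding marginals, and optimal plans $\pi_n$ that charge an off-diagonal product of balls.

Matching the balls diagonally shows that the optimal values tend to zero. Along a subsequence, $\pi_n$ therefore converges weakly to a coupling of $\sum_lw_l\delta_{x_l}$ and $\sum_lw_l\delta_{(x_l,0)}$ with zero distortion. Such a coupling is induced by a weight-preserving bijection. Since the weights are distinct, this bijection is $x_l\mapsto(x_l,0)$. Consequently, $c_{\pi_n}$ converges locally uniformly to a function $c_\infty$ with

$$c_\infty\left(x_l,(x_{l'},0)\right)=\langle e_l,e_{l'}\rangle,\qquad e_l=\left(\sqrt{w_m}\,\|x_l-x_m\|^2\right)_{m=0}^N.$$

The vectors $e_l$ are distinct.

The matrix of the masses that $\pi_n$ gives to products of balls has equal $l$-th row and column sums for each $l$. Its positive off-diagonal entries therefore contain a directed cycle $l_1\to l_2\to\dots\to l_q\to l_{q+1}=l_1$ with $q\ge2$. Passing to a subsequence, we may assume that this cycle does not depend on $n$.

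Choose $(x^a,y^a)\in\operatorname{spt}(\pi_n)$ in the product of balls indexed by $(l_a,l_{a+1})$, with $x^{q+1}=x^1$. By Proposition 1, the slack is nonnegative and vanishes at these points. Hence

$$\sum_{a=1}^qc_{\pi_n}(x^a,y^a)\ge\sum_{a=1}^qc_{\pi_n}(x^{a+1},y^a).$$

Letting $n\to\infty$ gives $\sum_a\langle e_{l_a},e_{l_{a+1}}\rangle\ge\sum_a\|e_{l_a}\|^2$, that is, $\sum_a\|e_{l_a}-e_{l_{a+1}}\|^2\le0$. This is impossible because the $e_l$ are distinct. □
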